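\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sT}{{\mathsf T}}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\newcommand{\test}{{\mathsf{test}}}
\newcommand{\train}{{\mathsf{train}}}
\newcommand{\nrm}{{\mathsf{norm}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Asymptotics of Random Feature Regression\\
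in the Polynomial Scaling Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Lu and Misiakiewicz determined the limiting test error, training error and
coefficient norm of random feature ridge regression on the sphere when the number of
features and the sample size grow as arbitrary powers of the dimension. Their argument
goes through the log-determinant of a five-parameter block matrix and combinatorial
bounds on the norms of kernel matrices.

We give a short, self-contained proof of their theorem, with the same assumptions, all
three scaling regimes, and convergence in $L^1$. The main observation is that the
Poincar\'e inequality on the sphere makes the rows and the columns of the feature matrix,
as well as the vectors of spherical harmonics, weakly concentrated at every polynomial
scale. This suffices to compute the limit of one quadratic form of one resolvent. Outside
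the underparametrized regime, the training error and the norm follow by convexity, and the
test error follows from an exact hold-out identity. The underparametrized regime reduces
to least squares with many more samples than parameters.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose we observe $n$ independent pairs $(x_i,y_i)$, where $x_i$ is uniform on the sphere
$\S^{d-1}(\sqrt d)$ and $y_i=f_*(x_i)+\eps_i$, and we wish to estimate $f_*$. The random
feature method \cite{RR08} draws weights $w_1,\dots,w_p$ independently and uniformly from
the unit sphere $\S^{d-1}$ and fits the model
\[
h(x;a)=\frac1{\sqrt p}\sum_{j=1}^p a_j\,\sigma(\<x,w_j\>).
\]
Let $X$ and $W$ have rows $x_i$ and $w_j$, and put $Z=\sigma(XW^\sT)/\sqrt p\in\R^{n\times p}$.
Random feature ridge regression (RFRR) with penalty $\lambda>0$ selects
\[
\hat a=\argmin_{a\in\R^p}\big\{\|y-Za\|^2+\lambda\|a\|^2\big\}=Z^\sT(ZZ^\sT+\lambda)^{-1}y .
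\]
We work in the \emph{polynomial scaling}: as $d\to\infty$,
\begin{equation}\label{eq:scaling}
p/d^{\kappa_1}\to\theta_1,\qquad n/d^{\kappa_2}\to\theta_2,\qquad
\kappa_1,\kappa_2,\theta_1,\theta_2\in(0,\infty).
\end{equation}
The quantities of interest are
\[
R_\test=\|f_*-h(\cdot\,;\hat a)\|_{L^2}^2,\qquad
R_\train=\frac1n\|y-Z\hat a\|^2,\qquad
L_\nrm=\begin{cases}\|\hat a\|^2/n,&\kappa_1\ge\kappa_2,\\ \|\hat a\|^2/p,&\kappa_1<\kappa_2.\end{cases}
\]

Hu, Lu and Misiakiewicz \cite[Theorem 1]{HLM24} found the limits of all three. Their formulas
describe the staircase decay of the risk and the double descent at $n=p$. In the critical
regime $\kappa_1=\kappa_2$, their proof embeds $Z$ in a block matrix with five parameters,
computes its Stieltjes transform through an expansion of Gegenbauer polynomials, integrates
to obtain a log-determinant, and differentiates that twice. It also uses an analysis of the
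singular vectors of $Z$, an operator norm bound obtained by counting labelled graphs, and
earlier results on kernel ridge regression and kernel spectra. This paper proves the same
theorem without these ingredients.

\subsection{Summary of the proof}

Let $\ell=\lceil\min(\kappa_1,\kappa_2)\rceil$. The part of $f_*$ of degree less than $\ell$
is fitted by an explicit Monte Carlo choice of coefficients, and so it can be dropped. The
rest of the argument has two cases.

\begin{description}
\item[Critical and overparametrized regimes $\kappa_1\ge\kappa_2$:]
Given $X$, the columns of $Z$ are independent. If $\sigma$ is Lipschitz, the map
$w\mapsto\sigma(Xw)/\sqrt n$ has Lipschitz constant $O(\|X\|/\sqrt n)$. This diverges when
$n\gg d$, but it is always $o(\sqrt d)$, and the Poincar\'e constant of $\S^{d-1}$ is $1/(d-1)$.
Hence quadratic forms in this vector obey a law of large numbers. That property survives
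$L^2$ approximation of $\sigma$, and it is all that the classical resolvent argument for
sample covariance matrices needs. The same reasoning gives the Marchenko--Pastur law for
spherical harmonics. Together these yield the limit of $n^{-1}y^\sT(ZZ^\sT+\lambda)^{-1}y$, which
determines $R_\train$ and $L_\nrm$.

The test error requires no further trace computation. By the same argument applied to the
rows of $Z$, the diagonal of the resolvent is nearly constant. Therefore the residual at a
held-out point is nearly a fixed multiple of its training residual.

\item[Underparametrized regime $\kappa_1<\kappa_2$:]
The covariance of the features is bounded below and $n/p$ grows polynomially, so $\hat a$ is
close to its population counterpart. The latter is computed from the same Marchenko--Pastur law.
\end{description}

Section~\ref{sec:main} states the theorem, and Section~\ref{sec:proof} deduces it from four
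propositions. Appendix~\ref{app:lemmas} proves the random matrix lemmas and
Appendix~\ref{app:props} proves the propositions. Appendix~\ref{app:fixed} checks that our
formulas are those of \cite{HLM24}.

\subsection{Related work}

The linear scaling $\kappa_1=\kappa_2=1$ was treated in \cite{MM22,AP20}. Non-integer, unequal
exponents were treated in \cite{GMMM21,MMM22}, and the kernel limit in \cite{Mis22,XHM22,MS24}.
The closest later result is the deterministic equivalent for RFRR of Defilippis, Loureiro and
Misiakiewicz \cite{DLM24}. It assumes a Hanson--Wright inequality for the eigenfunctions, and
that paper leaves the sphere to future work. The local laws of \cite{FMPW26,MaM26} also assume
that $u^\sT Au$ fluctuates on the scale $\|A\|_F$. For the vector $u$ of harmonics of degree two
this fails: if $A$ projects onto the harmonics $x_1x_j$, $j\ge2$, the fluctuation is of order
$d$, whereas $\|A\|_F=\sqrt{d-1}$. Gaussian equivalence in the quadratic scaling, and its
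limits, are studied in \cite{WHL25}. We know of no other proof of the full theorem of \cite{HLM24}.

Our tools have a long history. Lemma~\ref{lem:resolvent} is a version of the resolvent argument of
Silverstein and Bai \cite{SB95}. That a weak law for quadratic forms suffices for it is due to
Bai and Zhou \cite{BZ08}; see also \cite{Yas16}. Lipschitz concentration was used to verify such
a condition by El Karoui \cite{EK09} and, for random features in the proportional regime, by
Louart, Liao and Couillet \cite{LLC18}. Removing the sources of randomness one at a time appears
in \cite{FW20,DLM24}. The Marchenko--Pastur law for harmonics (Lemma~\ref{lem:MP}) is due to
\cite{Mis22,LY22}; see \cite{CM26} for related tensor models. The Gram matrix bound behind
Lemma~\ref{lem:lower} is from \cite{GMMM21,LY22}, and \cite{KRM25} gives a decoupling approach to such
bounds. We include short proofs of both results.

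The hold-out identity underlies generalized cross-validation \cite{GHW79}. The resulting
proportionality between training and test errors was noted in \cite{AP20,HLM24} as a consequence of the
limiting formulas; here it is proved directly and used to derive them. The Monte Carlo
approximation is the classical one of \cite{Bar93}. As in \cite{MM22,HLM24}, we use the randomness of the
target to replace quadratic forms by traces, and as in \cite{LY22,HLM24}, we discard the low degrees of
$\sigma$ by a rank bound. Our contribution is to show that these tools, with only weak concentration,
are enough for the whole theorem.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm,
and $A+t$ for $A+tI$. Limits are taken as $d\to\infty$, and $d$ is assumed large.
Positive constants $c,C$ do not depend on $d$. The symbols $O_\P$ and $o_\P$ refer to bounds in probability.
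An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has
probability $O(d^{-D})$ for every $D$.

\section{Main Results}\label{sec:main}

\subsection{Functional space over the sphere}

We recall some standard facts \cite{DX13}. Let $(Y_{k\alpha})_{\alpha\le N_k}$ be an orthonormal basis
of the spherical harmonics of degree $k$ for the uniform probability measure on $\S^{d-1}(\sqrt d)$. The
dimension $N_k$ is nondecreasing in $k$, and $N_k\sim d^k/k!$ for fixed $k$. For $x\ne0$ put
$v_k(x)=N_k^{-1/2}\big(Y_{k\alpha}(\sqrt d\,x/\|x\|)\big)_{\alpha\le N_k}$. Then
\[
\|v_k(x)\|=1,\qquad \E\, v_k(x)v_k(x)^\sT=I/N_k,\qquad \E\, v_k(x)v_j(x)^\sT=0\quad(j\neq k).
\]
Let $q_k$ be the orthonormal (Gegenbauer) polynomials for the law of $\<x,w\>$. The addition theorem
states that $q_k(\<x,w\>)=\sqrt{N_k}\,\<v_k(x),v_k(w)\>$. If $\mu_{k,d}$ are the coefficients of $\sigma$
in this basis, then
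\begin{equation}\label{eq:expansion}
\sigma(\<x,w\>)=\sum_{k\ge0}\mu_{k,d}\sqrt{N_k}\,\<v_k(x),v_k(w)\>
\end{equation}
in $L^2$ of either variable. The density of $\<x,w\>$ is proportional to $(1-t^2/d)_+^{(d-3)/2}$.
It is at most $Ce^{-t^2/4}$ and converges to the standard Gaussian density. The coefficients of $q_k$
converge to those of the orthonormal Hermite polynomial $\mathrm{He}_k$.

\subsection{Assumptions}

The assumptions are those of \cite{HLM24}. Recall that $\ell=\lceil\min(\kappa_1,\kappa_2)\rceil\geq 1$.
Let $\mu_k$ be the coefficients of $\sigma$ in the basis $(\mathrm{He}_k)$, and put
$\mu_{>\ell}^2=\sum_{k>\ell}\mu_k^2$.

\begin{assumption}[Activation]\label{ass:sigma}
The function $\sigma$ is measurable and $|\sigma(t)|\le C(1+|t|)^C$. Moreover $\mu_0,\dots,\mu_\ell$
and $\mu_{>\ell}$ are nonzero.
\end{assumption}

By dominated convergence, $\mu_{k,d}\to\mu_k$ and $\sum_{k>\ell}\mu_{k,d}^2\to\mu_{>\ell}^2$, and every
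moment of $\sigma(\<x,w\>)$ is bounded in $d$.

\begin{assumption}[Target]\label{ass:target}
Write $f_*=\sum_{k,\alpha}\beta_{k\alpha}Y_{k\alpha}$. The coefficients with $k<\ell$ are deterministic, and
their squares sum to at most $C$. Those with $k\ge\ell$ are independent and centered, with
\[
\E\beta_{k\alpha}^2=F_k^2/N_k,\qquad \E\beta_{k\alpha}^4\le CF_k^4/N_k^2 .
\]
The numbers $F_\ell^2$ and $F_{>\ell}^2=\sum_{k>\ell}F_k^2<\infty$ do not depend on $d$.
\end{assumption}

The noise variables are i.i.d.\ and centered, with variance $\rho^2$ and $\E\eps_i^4\le C$. The objects
$X$, $W$, $\eps$ and $f_*$ are independent.

\subsection{Statement of the main theorem}

Put
\[
\zeta=\frac{\mu_\ell}{\mu_{>\ell}},\qquad \bar\lambda=\frac{\lambda}{\mu_{>\ell}^2},\qquad
\psi=\lim\frac{\min(n,p)}{N_\ell}\ \text{ if }\kappa_1\ne\kappa_2,\qquad
\psi=\lim\frac{n}{N_\ell}\ \text{ if }\kappa_1=\kappa_2 .
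\]
In all cases $\psi\in[0,\infty)$. Let $\nu$ be the Marchenko--Pastur law with mean one and ratio $\psi$, with
$\nu=\delta_1$ if $\psi=0$. For $\eta>0$, its transform $\vartheta(\eta)=\int(t+\eta)^{-1}\nu(dt)$ is the
unique positive root of
\begin{equation}\label{eq:MP}
\psi\eta\vartheta^2+(\eta+1-\psi)\vartheta=1 .
\end{equation}

\begin{definition}[Fixed points]\label{def:tau}
Suppose $\kappa_1\ge\kappa_2$, and let $\gamma=\lim n/p\in[0,\infty)$. For $z>0$, let $s=s(z)\in(0,1]$ solve
\begin{equation}\label{eq:s}
s+\gamma\int\frac{s(\zeta^2t+1)}{s(\zeta^2t+1)+z}\,\nu(dt)=1,
\end{equation}
and set
\begin{equation}\label{eq:tau}
\tau_1(z)=\int\frac{\nu(dt)}{s(\zeta^2t+1)+z},\qquad
\tau_2(z)=\int\frac{t\,\nu(dt)}{s(\zeta^2t+1)+z}.
\end{equation}
\end{definition}

The left side of \eqref{eq:s} vanishes at $s=0$ and has derivative at least one in $s$. Hence $s(z)$
exists, is unique, and is smooth by the implicit function theorem.

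\begin{definition}[Asymptotic formulas]\label{def:formulas}
If $\kappa_1\ge\kappa_2$, evaluate $\tau_1,\tau_2$ and their derivatives at $\bar\lambda$, and set
\[
\cB_\test=-\frac{\tau_2'}{\tau_1^2},\quad \cV_\test=-\frac{\tau_1'}{\tau_1^2}-1,\quad
\alpha_c=\bar\lambda^2\tau_1^2,\quad
\cB_\nrm=\frac{\tau_2+\bar\lambda\tau_2'}{\mu_{>\ell}^2},\quad
\cV_\nrm=\frac{\tau_1+\bar\lambda\tau_1'}{\mu_{>\ell}^2}.
\]
If $\kappa_1<\kappa_2$, set $\cV_\test=\cV_\nrm=0$, $\alpha_c=1$, and
\[
\cB_\test=1-\psi\int\frac{\zeta^2t}{\zeta^2t+1}\,\nu(dt),\qquad
\cB_\nrm=\frac{\psi}{\mu_{>\ell}^2}\int\frac{\zeta^2t}{(\zeta^2t+1)^2}\,\nu(dt).
\]
\end{definition}

\begin{theorem}[RFRR asymptotics, {\cite[Theorem 1]{HLM24}}]\label{thm:main}
Under \eqref{eq:scaling} and Assumptions \ref{ass:sigma} and \ref{ass:target}, for every $\lambda>0$,
\begin{align*}
R_\test&\longrightarrow \mathsf R:=F_\ell^2\,\cB_\test+F_{>\ell}^2+(F_{>\ell}^2+\rho^2)\,\cV_\test,\\
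R_\train&\longrightarrow \alpha_c\,(\mathsf R+\rho^2),\\
L_\nrm&\longrightarrow F_\ell^2\,\cB_\nrm+(F_{>\ell}^2+\rho^2)\,\cV_\nrm ,
\end{align*}
where the convergence is in $L^1$ with respect to $(X,W,\eps,f_*)$.
\end{theorem}

\subsection{Discussion}

In \cite{HLM24} the limits are given by a polynomial system and by closed forms for the remaining cases.
Appendix~\ref{app:fixed} recovers each of them from Definition~\ref{def:formulas}. The integral form
shows why the critical and overparametrized regimes can be handled together: finite width
multiplies the limiting kernel matrix by the scalar $s$, which equals one when $n/p\to0$. Non-integer
exponents are the case $\psi=0$ and need no separate argument.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Some background and notations}\label{sec:background}

Replacing $(\sigma,\lambda)$ by $(\sigma/\mu_{>\ell},\bar\lambda)$ leaves the predictor unchanged and multiplies
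$\hat a$ by $\mu_{>\ell}$. We therefore assume that $\mu_{>\ell}=1$, so that $\mu_\ell=\zeta$ and $\lambda=\bar\lambda$.
By the choice of $\ell$,
\[
N_{<\ell}:=N_0+\dots+N_{\ell-1}=o(\min(n,p)),\qquad \min(n,p)=O(N_\ell).
\]
We write
\[
\sigma_+=\sigma-\sum_{k<\ell}\mu_{k,d}\,q_k,\qquad \varphi(x)=\sigma(Wx)\in\R^p,\qquad
U=\E_x\,\varphi(x)\varphi(x)^\sT,\qquad G=(ZZ^\sT+\lambda)^{-1}.
\]

\paragraph{Classical inequalities.} We use the following four. The last two are needed only when $\kappa_1<\kappa_2$.
\begin{itemize}
\item \emph{Poincar\'e} \cite{DX13}. A harmonic $Y$ of degree $k$ on $\S^{d-1}$ satisfies
$\E\|\nabla Y\|^2=k(k+d-2)\E Y^2$. Consequently $\Var g\le \E\|\nabla g\|^2/(d-1)$ for Lipschitz $g$ on $\S^{d-1}$.
\item \emph{Efron--Stein} \cite[Theorem 3.1]{BLM13}. If $g$ is a square-integrable function of independent variables
and $g_j$ does not depend on the $j$th of them, then $\Var g\le\sum_j\E(g-g_j)^2$.
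\item \emph{Hypercontractivity} \cite{Bec92}. A harmonic $Y$ of degree $k$ satisfies
$(\E|Y|^r)^{2/r}\le(r-1)^k\,\E Y^2$ for $r\ge2$.
\item \emph{Matrix Chernoff} \cite[Theorem 1.1]{Tro12}. If $A_i$ are independent $p\times p$ matrices with
$0\preceq A_i\preceq bI$ and $\sum_i\E A_i\succeq\mu I$, then $\sum_iA_i\succeq\mu I/2$ with probability at least
$1-pe^{-\mu/(8b)}$.
\end{itemize}

\paragraph{Gram matrices.} For $m$ independent uniform points, let $Q_k$ be the Gram matrix of their images under $v_k$.
We write $Q_k^X$ or $Q_k^W$ to specify the points; by \eqref{eq:expansion}, $U=\sum_k\mu_{k,d}^2Q_k^W$.
The diagonal entries of $Q_k$ equal one, and the others have second moment $1/N_k$. Thus, for any $c_k\ge0$ with
$\sum c_k\le C$, the triangle inequality gives
\begin{equation}\label{eq:gram}
\E\Big\|\sum_{k\ge\ell}c_kQ_k\Big\|_F^2\le C\Big(m+\frac{m^2}{N_\ell}\Big),\qquad
\E\Big\|\sum_{k>\ell}c_k(Q_k-I)\Big\|_F^2\le \frac{Cm^2}{N_{\ell+1}} .
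\end{equation}
When $m=O(N_\ell)$, these bounds are $O(m)$ and $o(m)$. To pass to inverses, we use that for $A,B\succeq cI$,
\begin{equation}\label{eq:inverse}
\|A^{-1}-B^{-1}\|_F\le\min\big\{c^{-2}\|A-B\|_F,\ c^{-1}\operatorname{rank}(A-B)^{1/2}\big\}.
\end{equation}

\paragraph{Averaging over the target.} Let $g=\sum_j\xi_jg_j$, where the $g_j$ are deterministic vectors with
$\sum\|g_j\|^2<\infty$, and the $\xi_j$ are independent and centered, with unit variance and bounded fourth moments.
Let $H=\E gg^\sT$. For symmetric $A$, expanding the square gives
$\Var(g^\sT Ag)\le C\sum_{i,j}(g_i^\sT Ag_j)^2=C\Tr(AHAH)$. In particular, for every vector $b$,
\begin{equation}\label{eq:quad}
\E\big(g^\sT Ag-\Tr AH\big)^2\le C\|A\|^2\|H\|_F^2,\qquad \E(b^\sT g)^4\le C(b^\sT Hb)^2 .
\end{equation}

\paragraph{Negligible events.} Given $x$, the variable $\|\varphi(x)\|^2/p$ is an average of $p$ i.i.d.\ variables
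with bounded moments. Its $2r$th central moment is $O(p^{-r})$ for every integer $r$, so for some constant $C_0$,
\begin{equation}\label{eq:row}
\|\varphi(x)\|^2\le C_0\,p\qquad\text{w.o.p.}
\end{equation}
All our w.o.p.\ events depend only on the covariates and weights. The variables that we integrate over their
complements are bounded by $d^C$, times a polynomial in the norms $\|\varphi(x_i)\|$, times a polynomial of degree
at most four in $\|y\|$ and $\|f_*\|_{L^2}$. (For a ridge minimizer, compare its objective with the value at zero.)
Given the covariates and weights, the last factor has expectation at most $d^C$, by \eqref{eq:quad} and $\|v_k\|=1$.
By Cauchy--Schwarz, the complements therefore contribute $O(d^{-D})$ for every $D$, and we discard them without comment.

\paragraph{The hold-out identity.} Add $m$ fresh samples to the data and list them first. Let $e\in\R^m$ be the
residuals of the \emph{original} predictor on them. Let $Z'$ and $y'$ be the feature matrix and labels of the
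enlarged sample, and put $M=\lambda(Z'Z'^\sT+\lambda)^{-1}$. Then $0\prec M\preceq I$, and $r=My'$ is the vector of
training residuals of the enlarged fit. We have
\begin{equation}\label{eq:holdout}
r_i=\sum_{j\le m}M_{ij}\,e_j\qquad(i\le m).
\end{equation}
Indeed, subtract $e$ from the fresh labels. Then $\hat a$ fits them exactly, so it minimizes the enlarged objective,
and the first $m$ entries of $M(y'-(e,0))$ vanish. For $m=1$, the inequality $1/M_{11}\le(M^{-1})_{11}$ and
\eqref{eq:row} give
\begin{equation}\label{eq:loo}
|e_1|\le(1+C_0/\lambda)\,|r_1|\qquad\text{w.o.p.}
\end{equation}

\subsection{Outline of the proof}

\subsubsection{Vanishing low-degree part}

\begin{proposition}\label{prop:low}
If $f_*$ has degree less than $\ell$ and $\eps=0$, then $\E[R_\test+R_\train+L_\nrm]\to0$.
\end{proposition}

Each of the three quantities is the squared norm of a vector that is linear in $(f_*,\eps)$. For random vectors
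$\xi,\xi'$ in a Hilbert space, Cauchy--Schwarz gives
\begin{equation}\label{eq:perturb}
\E\|\xi\|^2\le C,\quad \E\|\xi'\|^2\to0\quad\Longrightarrow\quad \E\big|\|\xi+\xi'\|^2-\|\xi\|^2\big|\to0 .
\end{equation}
It therefore suffices to prove the theorem when
\begin{equation}\label{eq:high}
\beta_{k\alpha}=0\qquad\text{for all }k<\ell .
\end{equation}
We assume \eqref{eq:high} in the next three propositions.

\subsubsection{Critical and overparametrized regimes $\kappa_1\ge\kappa_2$}

\begin{proposition}\label{prop:resolvent}
Suppose $\kappa_1\ge\kappa_2$. For every $\lambda>0$, we have $G_{11}\to\tau_1(\lambda)$ in probability, and
\[
\Phi_d(\lambda):=\frac1n\,y^\sT Gy\ \longrightarrow\
\Phi(\lambda):=F_\ell^2\,\tau_2(\lambda)+(F_{>\ell}^2+\rho^2)\,\tau_1(\lambda)\qquad\text{in }L^1 .
\]
\end{proposition}

The function $\Phi_d$ is convex, so $\Phi_d'(\lambda)$ lies between its left and right difference quotients of any
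small step $\delta$. Letting $d\to\infty$ and then $\delta\to0$ shows that $\Phi_d'(\lambda)\to\Phi'(\lambda)$ in $L^1$.
Since $y-Z\hat a=\lambda Gy$ and $\|\hat a\|^2=y^\sT(G-\lambda G^2)y$, we obtain, in $L^1$,
\begin{equation}\label{eq:train}
R_\train=-\lambda^2\Phi_d'\to-\lambda^2\Phi',\qquad L_\nrm=\Phi_d+\lambda\Phi_d'\to\Phi+\lambda\Phi' .
\end{equation}

\begin{proposition}\label{prop:test}
Suppose $\kappa_1\ge\kappa_2$. Then $(\lambda\tau_1)^2(R_\test+\rho^2)\to-\lambda^2\Phi'$ in $L^1$.
\end{proposition}

By Definition~\ref{def:formulas}, $-\Phi'/\tau_1^2=\mathsf R+\rho^2$. Thus \eqref{eq:train} and
Proposition~\ref{prop:test} prove the theorem when $\kappa_1\ge\kappa_2$.

\subsubsection{Underparametrized regime $\kappa_1<\kappa_2$}

\begin{proposition}\label{prop:under}
Suppose $\kappa_1<\kappa_2$, and put $J_j=\psi\int\zeta^2t\,(\zeta^2t+1)^{-j}\,\nu(dt)$. Then, in $L^1$,
\[
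R_\test\to F_\ell^2(1-J_1)+F_{>\ell}^2,\qquad R_\train-R_\test\to\rho^2,\qquad L_\nrm\to F_\ell^2J_2 .
\]
\end{proposition}

This is the remaining case of Theorem~\ref{thm:main}. \qed

\appendix

\section{Matrix Concentration and Spectral Bound}\label{app:lemmas}

\subsection{Concentration of quadratic forms}

For a random vector $u$, define
\[
\omega(u)=\sup_{0\preceq A\preceq I}\E\big|u^\sT Au-\E\,u^\sT Au\big| .
\]

\begin{lemma}\label{lem:poincare}
Let $w$ be uniform on $\S^{d-1}$.
\begin{itemize}
\item[(a)] $\omega(v_\ell(w))\to0$.
\item[(b)] Let $u=\sigma_+(Xw)/\sqrt n$, and compute $\omega(u)$ conditionally on $X$. Then $\E_X\,\omega(u)\to0$.
By symmetry, the same holds for $\sigma_+(Wx)/\sqrt p$ conditionally on $W$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\xi=\|A^{1/2}u\|$ and let $\xi'$ be an independent copy. Then $\E|\xi^2-\E\xi^2|\le\E[|\xi-\xi'|(\xi+\xi')]$,
so Cauchy--Schwarz gives
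\[
\omega(u)^2\le 8\,\E\|u\|^2\sup_{\|B\|\le1}\Var\|Bu\| .
\]
In both parts $\E\|u\|^2\le C$, and it remains to bound the variance.

(a) By the addition theorem, $\|v_\ell(w)-v_\ell(w')\|$ depends only on $\<w,w'\>$. Hence the derivative of $v_\ell$
has the same length $l$ at every point and in every unit tangent direction. Summing over $d-1$ orthonormal directions
and averaging over $w$ gives $(d-1)l^2=\ell(\ell+d-2)$, so $l\le\ell$. The Poincar\'e inequality gives
$\Var\|Bv_\ell(w)\|\le\ell^2/(d-1)$.

(b) Fix $\delta>0$. The functions $\sigma_+$ converge in $L^2(e^{-t^2/4}dt)$ as $d\to\infty$. So there is a Lipschitz
function $\tilde\sigma$, independent of $d$, with $\E(\sigma_+-\tilde\sigma)^2(\<x,w\>)\le\delta$ for all large $d$.
The vector $\tilde u=\tilde\sigma(Xw)/\sqrt n$ satisfies $\E_w\|u-\tilde u\|^2\le\delta$ for every $X$. By the Poincar\'e inequality,
\[
\Var_w\|Bu\|\le2\delta+2\Var_w\|B\tilde u\|\le 2\delta+2\operatorname{Lip}(\tilde\sigma)^2\frac{\|X\|^2}{n(d-1)} .
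\]
Finally, $\E\|X\|^2\le(\E\|XX^\sT\|_F^2)^{1/2}\le(nd^2+n^2d)^{1/2}=o(nd)$, and $\delta$ is arbitrary.
\end{proof}

\subsection{Resolvent of a matrix with independent columns}

\begin{lemma}\label{lem:resolvent}
Let the columns $u_1,\dots,u_m$ of $A$ be i.i.d.\ copies of $u$, where $\E\|u\|^8<\infty$ and $\Sigma=\E uu^\sT$.
For $\lambda>0$ put
\begin{gather*}
R=(AA^\sT+\lambda)^{-1},\qquad s_j=\lambda\big[(A^\sT A+\lambda)^{-1}\big]_{jj},\qquad
\bar s=(1+\E\Tr\Sigma R)^{-1},\\
\Lambda=(1+m\,\E\|u\|^8)^{1/4},\qquad \delta=\omega(u)+\Lambda\|\Sigma\|_F .
\end{gather*}
Then, with $C$ depending only on $\lambda$:
\begin{itemize}
\item[(a)] $\Var(\Tr HR)\le C\Lambda^2\|H\|_F^2$ for every deterministic $H$;
\item[(b)] $\E|s_j-\bar s|\le C\delta$;
\item[(c)] $\|\E R-(m\bar s\Sigma+\lambda)^{-1}\|_F^2\le C+Cm(\delta\,\E\|u\|^4)^{1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $R_j$ be the resolvent with $u_j$ removed. The identity $\lambda(A^\sT A+\lambda)^{-1}=I-A^\sT RA$ and the
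Sherman--Morrison formula give
\[
s_j=(1+u_j^\sT R_ju_j)^{-1},\qquad Ru_j=s_jR_ju_j,\qquad R_j-R=s_j^{-1}Ru_ju_j^\sT R .
\]
The matrix $R_j-R$ has rank at most one and lies between $0$ and $I/\lambda$, so its nuclear norm is at most $1/\lambda$.

(a) Since $\|RA\|^2\le1/\lambda$,
\[
\sum_j\big(\Tr H(R_j-R)\big)^2\le\max_js_j^{-2}\,\|A^\sT RHRA\|_F^2\le C\big(1+\max_j\|u_j\|^4\big)\|H\|_F^2 .
\]
Apply Efron--Stein and $\E\max_j\|u_j\|^4\le(m\E\|u\|^8)^{1/2}$.

(b) We have
\[
|s_j-\bar s|\le|u_j^\sT R_ju_j-\Tr\Sigma R_j|+|\Tr\Sigma(R_j-R)|+|\Tr\Sigma R-\E\Tr\Sigma R| .
\]
As $R_j$ is independent of $u_j$, the three expectations are at most $\omega(u)/\lambda$, $\|\Sigma\|/\lambda$ and
$C\Lambda\|\Sigma\|_F$.

(c) Let $\bar R=(m\bar s\Sigma+\lambda)^{-1}$. Taking expectations in $\bar R-R=R(AA^\sT-m\bar s\Sigma)\bar R$ gives
\[
\bar R-\E R=m\,\E\big[(s_1-\bar s)R_1u_1u_1^\sT\big]\bar R+\E[R_1-R]\;m\bar s\Sigma\bar R .
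\]
Here $\|m\bar s\Sigma\bar R\|\le1$, so the nuclear norm is at most $m\lambda^{-2}\E[|s_1-\bar s|\,\|u_1\|^2]+\lambda^{-1}$.
By (b), Cauchy--Schwarz and $|s_1-\bar s|\le1$, this is at most $C+Cm(\delta\E\|u\|^4)^{1/2}$. The squared Frobenius norm
is at most the nuclear norm times $\|\bar R-\E R\|\le1/\lambda$.
\end{proof}

\begin{lemma}\label{lem:MP}
Let $Q_\ell$ be formed from $m\to\infty$ points, with $m/N_\ell\to\psi$. Then $m^{-1}\Tr g(Q_\ell)\to\int g\,d\nu$ in
probability for every bounded continuous $g$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:resolvent}(b) with $u=v_\ell(w)$, $\Sigma=I/N_\ell$ and $\lambda=\eta$. Here
$\delta=\omega(u)+O(m^{1/4}N_\ell^{-1/2})\to0$. So the average of the $s_j$, namely
$\hat s=\eta\,m^{-1}\Tr(Q_\ell+\eta)^{-1}$, satisfies $\E|\hat s-\bar s|\to0$. Since $AA^\sT$ and $A^\sT A$ have the same
nonzero eigenvalues, $\eta\Tr R=N_\ell-m+m\hat s$. Hence
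\[
1/\bar s=1+(1-\psi+\psi\bar s)/\eta+o(1).
\]
As $\eta/(1+\eta)\le\bar s\le1$, every limit point of $\bar s/\eta$ is the positive root of \eqref{eq:MP}. Thus
$\hat s/\eta\to\vartheta(\eta)$ in probability for every $\eta>0$. The continuity theorem for Stieltjes transforms
finishes the proof.
\end{proof}

\subsection{Spectral bound of the feature covariance}

This lemma is used only in the underparametrized regime.

\begin{lemma}\label{lem:lower}
If $p=O(d^\ell)$, then for some $c>0$, w.o.p.\ $U\succeq U_+:=\sum_{k\ge\ell}\mu_{k,d}^2Q_k^W\succeq cI$.
\end{lemma}

\begin{proof}
Fix $k>\ell$ with $\mu_k\ne0$, and put $\Delta=Q_k^W-I$. It suffices to show that $\|\Delta\|\le1/2$ w.o.p.
Fix an even integer $m$, on which constants may depend, and define $\xi>0$ by
$\xi^m=p^{-1}\E\Tr\Delta^m=\E(\Delta^m)_{11}$. Write
$\Delta=\left(\begin{smallmatrix}0&g^\sT\\ g&D\end{smallmatrix}\right)$. Splitting a closed walk at its returns to the index $1$ gives
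\begin{equation}\label{eq:walk}
(\Delta^m)_{11}=\sum_{r\ge1}\ \sum_{\substack{j_1+\dots+j_r=m\\ j_i\ge2}}\ \prod_{i=1}^r g^\sT D^{j_i-2}g .
\end{equation}
Given $w_2,\dots,w_p$, every linear form in $g$ is a harmonic of degree $k$ in $w_1$, and $\E_{w_1}gg^\sT=(I+D)/N_k$.
Diagonalize $D$ and apply the triangle inequality and hypercontractivity. With $T=(p^{-1}\Tr D^m)^{1/m}$, we get for $2\le j\le m$
\[
\big(\E_{w_1}|g^\sT D^{j-2}g|^{m/j}\big)^{j/m}\le\frac C{N_k}\Tr\big(|D|^{j-2}+|D|^{j-1}\big)
\le\frac Cd\,(T^{j-2}+T^{j-1}),
\]
where the last step uses H\"older's inequality and $p/N_k\le C/d$. Since $D$ is a submatrix of $\Delta$, we have
$\E T^m\le\xi^m$. By Jensen's inequality,
\[
\big(\E|g^\sT D^{j-2}g|^{m/j}\big)^{j/m}\le\xi^j\chi,\qquad \chi:=\frac Cd\,(\xi^{-2}+\xi^{-1}).
\]
The sum \eqref{eq:walk} has at most $2^m$ terms, so H\"older's inequality gives $\xi^m\le2^m\xi^m\max(\chi,\chi^m)$.
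Hence $\chi\ge2^{-m}$, which forces $\xi=O(d^{-1/2})$. Finally,
$\P(\|\Delta\|>1/2)\le2^mp\,\xi^m=O(d^{\ell-m/2})$, and $m$ is arbitrary.
\end{proof}

\section{Proof of Propositions \ref{prop:low}--\ref{prop:under}}\label{app:props}

\subsection{Proof of Proposition \ref{prop:low}}

Define
\[
g(w)=\sum_{k<\ell}\frac{\sqrt{N_k}}{\mu_{k,d}}\sum_\alpha\beta_{k\alpha}Y_{k\alpha}(\sqrt d\,w),\qquad
a^0_j=\frac{g(w_j)}{\sqrt p}.
\]
By \eqref{eq:expansion}, $\E_w[g(w)\sigma(\<x,w\>)]=f_*(x)$. So $h(x;a^0)$ is an average of $p$ i.i.d.\ unbiased estimates
of $f_*(x)$. Since $\E_x\sigma(\<x,w\>)^2\le C$ for every $w$,
\[
\E\|a^0\|^2=\E g^2\le CN_{<\ell},\qquad \E\|f_*-h(\cdot\,;a^0)\|_{L^2}^2\le CN_{<\ell}/p .
\]
The vector $a^0$ is independent of $X$. Comparing the ridge objective at $\hat a$ and $a^0$ gives
\[
\E\big[R_\train+\lambda\|\hat a\|^2/n\big]\le CN_{<\ell}\,(1/p+1/n)\to0 .
\]
Applied to $n+1$ exchangeable samples, this shows that $\E r_1^2\to0$. By \eqref{eq:loo}, $\E R_\test=\E e_1^2\to0$.

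Only $L_\nrm$ for $\kappa_1<\kappa_2$ remains. Since $\|h(\cdot\,;a)\|_{L^2}^2=a^\sT Ua/p$, Lemma~\ref{lem:lower} gives, w.o.p.,
\[
c\,\|\hat a-a^0\|^2/p\le\|h(\cdot\,;\hat a-a^0)\|_{L^2}^2\le2R_\test+2\|f_*-h(\cdot\,;a^0)\|_{L^2}^2 .
\]
The right side and $\|a^0\|^2/p$ both tend to zero in mean. \qed

\subsection{Proof of Proposition \ref{prop:resolvent}}

Here $n=O(p)$ and $n=O(N_\ell)$. Define $Z_+$ and $G^+$ as $Z$ and $G$, with $\sigma_+$ in place of $\sigma$.
By \eqref{eq:expansion}, $Z-Z_+$ has rank at most $N_{<\ell}$, so \eqref{eq:inverse} gives
\begin{equation}\label{eq:rank}
\|G-G^+\|_F^2\le2N_{<\ell}/\lambda^2=o(n).
\end{equation}

\noindent\textbf{Step 1. Columns.} Let $Q=Q_\ell^X$ and $K=\sum_{k\ge\ell}\mu_{k,d}^2Q_k^X$. By \eqref{eq:gram},
\begin{equation}\label{eq:K}
\|K\|_F+\|Q\|_F=O_\P(\sqrt n),\qquad \|K-\zeta^2Q-I\|_F=o_\P(\sqrt n).
\end{equation}
Condition on $X$ and apply Lemma~\ref{lem:resolvent} to $A=Z_+$. Thus $m=p$, $u=\sigma_+(Xw)/\sqrt p$, $\Sigma=K/p$ and $R=G^+$.
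By Jensen's inequality, $\E_w\|u\|^8\le C(n/p)^4$ for every $X$. Hence $\Lambda\le Cn^{1/4}$ and $m(\E\|u\|^4)^{1/2}\le Cn$.
Also $\|\Sigma\|_F=O_\P(n^{-1/2})$, so $\delta=o_\P(1)$ by Lemma~\ref{lem:poincare}(b). Lemma~\ref{lem:resolvent}(c) now gives
\begin{equation}\label{eq:equiv}
\|\E_WG^+-(\bar sK+\lambda)^{-1}\|_F=o_\P(\sqrt n),\qquad\text{where }\ \bar s+\frac{\bar s}p\Tr(K\,\E_WG^+)=1 .
\end{equation}
Consider $\Gamma(t)=t+p^{-1}\Tr[tK(tK+\lambda)^{-1}]$ for $t\ge0$. By \eqref{eq:K} and \eqref{eq:equiv}, $\Gamma(\bar s)=1+o_\P(1)$.
For $s=s(\lambda)$, equations \eqref{eq:inverse}, \eqref{eq:K}, \eqref{eq:s} and Lemma~\ref{lem:MP} give $\Gamma(s)=1+o_\P(1)$.
Since $\Gamma'\ge1$, we conclude that $\bar s\to s$ in probability.

For $H\in\{I,Q\}$, Lemma~\ref{lem:resolvent}(a) shows that $\Tr H(G^+-\E_WG^+)=O_\P(n^{3/4})$. Together with
\eqref{eq:inverse} and \eqref{eq:rank}--\eqref{eq:equiv}, this yields
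$\Tr HG=\Tr H(s(\zeta^2Q+I)+\lambda)^{-1}+o_\P(n)$. By Lemma~\ref{lem:MP},
\begin{equation}\label{eq:traces}
n^{-1}\Tr G\to\tau_1,\qquad n^{-1}\Tr QG\to\tau_2\qquad\text{in probability.}
\end{equation}

\noindent\textbf{Step 2. Rows.} Condition on $W$ and apply Lemma~\ref{lem:resolvent} to $A=Z_+^\sT$. Now $m=n$,
$u=\sigma_+(Wx)/\sqrt p$, $\Sigma=p^{-1}\sum_{k\ge\ell}\mu_{k,d}^2Q_k^W$ and $s_i=\lambda G^+_{ii}$. Again $\Lambda\le Cn^{1/4}$.
By \eqref{eq:gram}, $\E\|\Sigma\|_F^2\le C(1/p+1/N_\ell)\le C/n$, so $\delta=o_\P(1)$. By Lemma~\ref{lem:resolvent}(b),
both $s_1$ and the average of the $s_i$ are within $o_\P(1)$ of the same number. Therefore
$G^+_{11}-n^{-1}\Tr G^+\to0$ in probability. By \eqref{eq:rank} and \eqref{eq:traces}, $n^{-1}\Tr G^+\to\tau_1$.
By \eqref{eq:rank} and exchangeability, $\E(G_{11}-G_{11}^+)^2\to0$. Hence $G_{11}\to\tau_1$ in probability.

\medskip
\noindent\textbf{Step 3. Labels.} By \eqref{eq:high}, conditionally on $(X,W)$ the vector $y$ has the form required in
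\eqref{eq:quad}, with covariance $H=\sum_{k\ge\ell}F_k^2Q_k^X+\rho^2I$. By \eqref{eq:gram},
\begin{equation}\label{eq:H}
\E\|H\|_F^2\le Cn,\qquad \|H-F_\ell^2Q-(F_{>\ell}^2+\rho^2)I\|_F=o_\P(\sqrt n).
\end{equation}
So $\Phi_d(\lambda)-n^{-1}\Tr HG\to0$ in $L^2$ by \eqref{eq:quad}, and $n^{-1}\Tr HG\to\Phi(\lambda)$ in probability by
\eqref{eq:traces}. The last convergence also holds in $L^1$, because $0\le n^{-1}\Tr HG\le\Tr H/(n\lambda)\le C$. \qed

\subsection{Proof of Proposition \ref{prop:test}}

Fix $m$ and use the notation of \eqref{eq:holdout}. Proposition~\ref{prop:resolvent}, \eqref{eq:train} and \eqref{eq:H}
apply to the sample of size $n+m$. Let $H$ and $R'_\train$ be its label covariance and training error.
By exchangeability and \eqref{eq:quad},
\[
\E r_1^4\le\frac C{n+m}\,\E\sum_i(MHM)_{ii}^2\le\frac C{n+m}\,\E\|H\|_F^2\le C .
\]
The case $m=1$ and \eqref{eq:loo} give $\E e_1^4\le C$. These constants do not depend on $m$ once $n\ge m$.

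Given $(X,W,\eps,f_*)$, the variables $e_i^2$ are i.i.d.\ with mean $R_\test+\rho^2$. By exchangeability,
$r_1^2,\dots,r_m^2$ are a sample without replacement from the $n+m$ squared residuals, whose mean is $R'_\train$.
Bounding the two variances gives
\[
\E\Big|\frac1m\sum_{i\le m}e_i^2-(R_\test+\rho^2)\Big|+\E\Big|\frac1m\sum_{i\le m}r_i^2-R'_\train\Big|\le\frac C{\sqrt m}.
\]
Proposition~\ref{prop:resolvent} gives $M_{ii}\to\lambda\tau_1$ in probability. For $i\ne j$, exchangeability and
$\sum_jM_{ij}^2\le1$ give $\E M_{ij}^2\le1/n$. The entries of $M$ are bounded and $\E e_j^4\le C$, so \eqref{eq:holdout}
shows that $r_i-\lambda\tau_1e_i\to0$ in $L^2$ for $i\le m$. By \eqref{eq:perturb},
\[
\limsup_{d\to\infty}\E\big|(\lambda\tau_1)^2(R_\test+\rho^2)-R'_\train\big|\le C/\sqrt m .
\]
Since $R'_\train\to-\lambda^2\Phi'$ in $L^1$ and $m$ is arbitrary, the proposition follows. \qed

\subsection{Proof of Proposition \ref{prop:under}}

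Here $p=O(N_\ell)$, and $\lambda_d:=\lambda p/n$ tends to zero at a polynomial rate. Put $\varphi_i=\varphi(x_i)$,
$\hat U=n^{-1}\sum_i\varphi_i\varphi_i^\sT$ and $g=\E_x[f_*(x)\varphi(x)]$. We compare
\[
\hat b:=\frac{\hat a}{\sqrt p}=(\hat U+\lambda_d)^{-1}\frac1n\sum_iy_i\varphi_i
\qquad\text{with}\qquad b:=(U+\lambda_d)^{-1}g .
\]
Let $\bar R=\|f_*-b^\sT\varphi\|_{L^2}^2$. The map $f_*\mapsto b^\sT\varphi$ is a contraction of $L^2$, so by Lemma~\ref{lem:lower},
\begin{equation}\label{eq:b}
c\|b\|^2\le\|b^\sT\varphi\|_{L^2}^2\le\|f_*\|_{L^2}^2\qquad\text{w.o.p.}
\end{equation}
The variable $\|f_*\|_{L^2}^2$ has mean $F_\ell^2+F_{>\ell}^2$ and variance at most $C\sum_{k\ge\ell}F_k^4/N_k\to0$.

\medskip
\noindent\textbf{Step 1. The sample covariance.} We claim that $\hat U\succeq U/4$ w.o.p. Let
$\tilde\varphi=\varphi\,\mathbf 1\{\|\varphi\|^2\le C_0p\}$ and $\tilde U=\E_x\tilde\varphi\tilde\varphi^\sT\preceq U$.
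By \eqref{eq:row}, $\E\Tr(U-\tilde U)=O(d^{-D})$ for every $D$. By Markov's inequality and Lemma~\ref{lem:lower},
$\tilde U\succeq U/2\succeq cI/2$ w.o.p. For such $W$, apply matrix Chernoff to
$U^{-1/2}\tilde\varphi_i\tilde\varphi_i^\sT U^{-1/2}$. These matrices have norm at most $C_0p/c$, and their means sum to
at least $nI/2$. The claim fails with conditional probability at most $p\exp(-cn/(16C_0p))$, as required.

\medskip
\noindent\textbf{Step 2. Reduction to the population problem.} Let $\tilde y_i=y_i-b^\sT\varphi_i$. Then
\[
\hat b-b=(\hat U+\lambda_d)^{-1}\xi,\qquad \xi=\frac1n\sum_i(\tilde y_i\varphi_i-\lambda_db).
\]
Given $(W,f_*)$, the summands are i.i.d.\ and centered, because $g-Ub=\lambda_db$. By \eqref{eq:row} and \eqref{eq:b},
$\E\|\xi\|^2\le n^{-1}\E[\tilde y_1^2\|\varphi_1\|^2]\le Cp/n$. By Step 1, w.o.p.,
\[
c\|\hat b-b\|^2\le(\hat b-b)^\sT U(\hat b-b)\le4(\hat b-b)^\sT\hat U(\hat b-b)\le C\|\xi\|^2 .
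\]
So all three quadratic forms tend to zero in mean. By \eqref{eq:perturb}, the differences
\[
L_\nrm-\|b\|^2,\qquad R_\test-\bar R,\qquad R_\train-\frac1n\sum_i\tilde y_i^2
\]
tend to zero in $L^1$. Moreover $(b^\sT\varphi_1)^2\le Cp\|f_*\|_{L^2}^2$ w.o.p., so
$\E(b^\sT\varphi_1)^4\le Cp\,\E\|f_*\|_{L^2}^4+o(1)$. With $\E y_1^4\le C$, this gives $\E\tilde y_1^4\le Cp=o(n)$.
Given $(W,f_*)$, the $\tilde y_i^2$ are i.i.d.\ with mean $\bar R+\rho^2$, so their average minus this mean tends to zero in $L^2$.
Thus $R_\train-R_\test\to\rho^2$ in $L^1$.

\medskip
\noindent\textbf{Step 3. The population problem.} We have
\begin{equation}\label{eq:pop}
\|b\|^2=g^\sT(U+\lambda_d)^{-2}g,\qquad \bar R=\|f_*\|_{L^2}^2-g^\sT(U+\lambda_d)^{-1}g-\lambda_d\|b\|^2 .
\end{equation}
By \eqref{eq:expansion}, $g_j=\sum_{k\ge\ell}\mu_{k,d}\<\beta_k,v_k(w_j)\>$, where $\beta_k=(\beta_{k\alpha})_\alpha$.
Given $W$, the vector $\sqrt p\,g$ therefore has covariance $H=\sum_{k\ge\ell}(p/N_k)\mu_{k,d}^2F_k^2Q_k^W$.
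The coefficients with $k>\ell$ sum to $o(1)$. With $Q=Q_\ell^W$, \eqref{eq:gram} gives
\[
\Tr H\le Cp,\qquad \E\|H\|_F^2\le Cp,\qquad \|H-\psi\zeta^2F_\ell^2Q\|_F=o_\P(\sqrt p).
\]
Work on the event of Lemma~\ref{lem:lower}. The matrix $U-U_+$ has rank $o(p)$, and $\|U_+-\zeta^2Q-I\|_F=o_\P(\sqrt p)$.
So \eqref{eq:inverse} gives $\|(U+\lambda_d)^{-j}-(\zeta^2Q+I)^{-j}\|_F=o_\P(\sqrt p)$ for $j=1$. The same then holds for $j=2$,
because both inverses are bounded. By Lemma~\ref{lem:MP}, the bounded variable $p^{-1}\Tr H(U+\lambda_d)^{-j}$ converges in
probability to $F_\ell^2J_j$. By \eqref{eq:quad}, $g^\sT(U+\lambda_d)^{-j}g\to F_\ell^2J_j$ in $L^1$. Substituting in
\eqref{eq:pop} and using Step 2 completes the proof. \qed

\section{Properties of Fixed-point Equations}\label{app:fixed}

We check that Definition~\ref{def:formulas} agrees with \cite[Definitions 1 and 2]{HLM24}. There, $\psi_1=\lim p/N_\ell$ and
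$\psi_2=\lim n/N_\ell$.

\paragraph{Critical regime $\kappa_1=\kappa_2=\ell$.} Here $\psi=\psi_2$ and $\gamma=\psi_2/\psi_1$. The formulas in terms of
$\tau_1,\tau_2$ are identical, and \cite{HLM24} defines these functions by
\begin{align*}
\zeta^2\tau_1\tau_2(z\tau_1-1)+\frac{\psi_1}{\psi_2}\Big[\zeta^2\tau_1\tau_2+\frac{\tau_2-\tau_1}{\psi_2}\Big]&=0,\\
\zeta^2\tau_1\tau_2(z\tau_1-1)+\frac{(\tau_1-\tau_2)(\tau_1+\zeta^2\tau_2)}{\psi_2}&=0 .
\end{align*}
The branch meant there consists of limits of resolvent traces \cite[Appendix G]{HLM24}, and is positive for $z>0$. We show that
\eqref{eq:tau} is the only positive solution. For $\tau_1,\tau_2>0$, put $s=1-\gamma(1-z\tau_1)$. The system is then equivalent to
\[
\tau_1-\tau_2=\psi s\zeta^2\tau_1\tau_2,\qquad z\tau_1+s(\tau_1+\zeta^2\tau_2)=1 .
\]
The second equation gives $s=1/(1+\gamma(\tau_1+\zeta^2\tau_2))>0$. With $\eta=(s+z)/(s\zeta^2)$ and $\vartheta=s\zeta^2\tau_1$,
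it reads $s\zeta^2\tau_2=1-\eta\vartheta$, and the first equation becomes \eqref{eq:MP}. So $\vartheta=\vartheta(\eta)$, which is
\eqref{eq:tau}, and the definition of $s$ becomes \eqref{eq:s}. Each step is reversible.

\paragraph{Critical regime $\kappa_1=\kappa_2<\ell$.} Here $\nu=\delta_1$, so $\tau_1=\tau_2$ is the positive root of
$z\tau+(1-\gamma+\gamma z\tau)(1+\zeta^2)\tau=1$. With $\tilde\gamma=1/\gamma=\theta_1/\theta_2$, this root is the one given in \cite{HLM24}:
\[
\tau_1=\frac1{2z}\bigg\{1-\tilde\gamma-\frac{\tilde\gamma z}{1+\zeta^2}
+\sqrt{\Big(1-\tilde\gamma-\frac{\tilde\gamma z}{1+\zeta^2}\Big)^2+\frac{4\tilde\gamma z}{1+\zeta^2}}\bigg\}.
\]

\paragraph{Overparametrized regime.} Here $\psi=\psi_2$, $\gamma=0$ and $s=1$. With $\eta=(1+\bar\lambda)/\zeta^2$ and
$\vartheta=\vartheta(\eta)$, we have $\tau_1=\vartheta/\zeta^2$ and $\tau_2=(1-\eta\vartheta)/\zeta^2$. Differentiating \eqref{eq:MP} gives
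$-\vartheta'/\vartheta^2=(1+\psi\vartheta)/(1+\psi\eta\vartheta^2)$. Hence $\alpha_c=\bar\lambda^2\vartheta^2/\zeta^4$ and
\begin{align*}
\cB_\test&=\frac{1-\psi+\psi\eta\vartheta}{1+\psi\eta\vartheta^2},&
\mu_{>\ell}^2\cB_\nrm&=\frac{1-\eta\vartheta}{\zeta^2}-\frac{\bar\lambda\cB_\test\vartheta^2}{\zeta^4},\\
\cV_\test&=\frac{\psi\vartheta-\psi\eta\vartheta^2}{1+\psi\eta\vartheta^2},&
\mu_{>\ell}^2\cV_\nrm&=\frac{\vartheta}{\zeta^2}-\frac{\bar\lambda(\cV_\test+1)\vartheta^2}{\zeta^4}.
\end{align*}
These are the formulas of \cite{HLM24}, since \eqref{eq:MP} gives
$\psi\eta\vartheta=\psi^2\eta^2\vartheta^3+(\psi\eta^2+\psi\eta-\psi^2\eta)\vartheta^2$.

\paragraph{Underparametrized regime.} Here $\psi=\psi_1$. Put $\eta=\zeta^{-2}$ and
$\tilde\vartheta=\eta\vartheta(\eta)=\int(\zeta^2t+1)^{-1}\nu(dt)$. This is the quantity denoted $\vartheta$ in the norm formula of
\cite{HLM24} for this regime; it is defined in their Appendix E.2. By \eqref{eq:MP},
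$\psi\tilde\vartheta^2+(\eta+1-\psi)\tilde\vartheta=\eta$. Solving this equation, and differentiating it in $\eta$, gives
\begin{align*}
\cB_\test&=1-\psi+\psi\tilde\vartheta=\frac12\Big[1-\psi-\zeta^{-2}+\sqrt{(1+\psi+\zeta^{-2})^2-4\psi}\Big],\\
\mu_{>\ell}^2\cB_\nrm&=\psi\eta\,\frac{d\tilde\vartheta}{d\eta}
=\frac{\tilde\vartheta\zeta^2(1-\psi)\psi+\tilde\vartheta^2\zeta^2\psi^2}{1+\zeta^2(1-\psi+2\psi\tilde\vartheta)} ,
\end{align*}
as in \cite{HLM24}. If $\kappa_1<\ell$, then $\psi=0$, and these reduce to $\cB_\test=1$ and $\cB_\nrm=0$.

\end{document}
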